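# Sharp Complexity Bounds for Preference Robust Portfolio Optimization with Decision-Dependent Sets of Concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Utility preference robust optimization (PRO) judges a decision by the least favourable utility function in an ambiguity set. Guo and Xu (2021) let this set depend on the decision through expected utility constraints. They bound the error of piecewise linear approximation in terms of a uniform Slater constant $\alpha$, and leave the outer maximization to a general solver. We determine how far this scheme can be improved when utilities are concave and Lipschitz, returns are bounded and finitely distributed, and the decision is a long-only portfolio of $n$ assets subject only to the budget constraint.

If each constraint compares a portfolio return with a fixed benchmark, some $\epsilon$-optimal portfolio holds $O(\kappa)$ assets, where $\kappa=\epsilon^{-2}+(\alpha\epsilon)^{-1/2}$, whatever the number of constraints. If the benchmarks may move with the portfolio, this holds with $\kappa=(\alpha\epsilon)^{-2}$. In both cases, for small $\alpha,\epsilon$ and $n\ge\kappa^2$, the order of $\kappa$ is optimal, and $n^{\Theta(\kappa)}$ evaluations of the inner problem are necessary and sufficient for a black-box solver. Under the gap exponential time hypothesis, no algorithm avoids an exponent of order $(\alpha\epsilon)^{-1/2}$. Without a lower bound on $\alpha$, one constraint makes constant accuracy NP-hard. We also show that no placement of $N$ breakpoints improves the approximation error $O(1/(\alpha N))$.

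**keywords** Decision dependent ambiguity set; Slater constant; sparse portfolios; piecewise linear approximation; lower bounds

## 1 Introduction

Expected utility theory ranks random prospects by a single function, but a questionnaire of realistic length does not determine that function. Preference robust optimization (PRO) retains all utility functions consistent with the answers and maximizes the worst expected utility among them. Armbruster and Delage (2015) and Hu and Mehrotra (2015) show that, for a risk averse decision maker with linear returns and finitely many scenarios, this leads to a linear program.

Guo and Xu (2021) study ambiguity sets given by moment-type conditions and solve the resulting models by piecewise linear approximation (PLA). In their Section 6.1 they introduce the model

$$\max_{x\in X}\ \min_{u\in\mathcal U}\ \{\mathbb E[u(f(x,\xi))]:\ \mathbb E[u(g(x,\xi))]\ge \bar c\}, \tag{1.1}$$

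and more generally moment-type conditions that vary with $x$. Under a Slater condition that holds uniformly in $x$ with margin $\alpha$, they bound the PLA error. The inner problem becomes a linear program, and the outer problem is passed to an existing solver. The cost of this last step is not analysed.

Subsequent work carries PLA to several attributes (Wu et al. (2023)) and improves the elicitation process (Chen et al. (2026)). Outside PRO, Nohadani and Sharma (2018) prove NP-completeness of robust linear optimization with general decision-dependent polyhedral uncertainty. Rahimian and Mehrotra (2026) give a finitely convergent algorithm for decision-dependent distributional ambiguity. We know of no result that relates the complexity of (1.1) to $\alpha$.

The closest quantitative tool is Maurey's sampling argument (Pisier (1981)), which Cheng et al. (2015) develop into a general scheme for optimization over the simplex. Since the value of the inner problem has sensitivity of order $1/\alpha$, sampling gives $\epsilon$-optimal portfolios with $O((\alpha\epsilon)^{-2})$ assets.

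In this paper we find the correct dependence on $\alpha$ for concave utilities and portfolios in the simplex. There are four contributions.

First, when the benchmarks in the constraints are fixed, as in (1.1), we show that $O(\epsilon^{-2}+(\alpha\epsilon)^{-1/2})$ assets suffice (Theorem 3.1). At fixed accuracy this lowers the exponent of the running time from $\alpha^{-2}$ to $\alpha^{-1/2}$. Second, we give a two-asset instance on which every grid with $N\ge1/\alpha$ points has PLA error of order at least $1/(\alpha N)$ (Proposition 4.1). Third, we prove unconditional lower bounds on the number of assets and of black-box evaluations. They match both terms of our bound, and they show that the sampling exponent is the right one once benchmarks may move (Theorem 5.1). Finally, we show that the exponent $(\alpha\epsilon)^{-1/2}$ is needed by all algorithms under the gap exponential time hypothesis, already for (1.1) (Theorem 5.2).

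Several ingredients are borrowed. Lemma 3.1 uses Jensen bounds on a partition (Huang et al. (1977)), and its quadratic rate is the familiar one for convex functions (Rote (1992)). Lemma 3.2 is an iterated rounding argument in the manner of Beck and Fiala (1981); see Larsen (2019) for rounding orthogonally to large singular directions and Bansal (2019) for combining exact constraints with sampling-type errors. Hiding an optimum from an oracle is standard (Nemirovski and Yudin (1983)), as is splitting a formula into groups (Pătraşcu and Williams (2010)).

Section 2 states the model and Section 3 proves the upper bounds. Section 4 constructs instances with an explicit value and applies them to PLA. Section 5 proves the complexity lower bounds, and Section 6 lists what remains open.

## 2 Ambiguity set depending on the portfolio

We rescale outcomes to $[0,1]$ and fix a rational $L\ge2$. Let $\mathscr U$ be the set of nondecreasing, concave, $L$-Lipschitz functions on $[0,1]$ with $u(0)=0$ and $u(1)=1$. Constants in $O(\cdot)$ may depend on $L$.

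A *prospect* is a function $h(x,\xi)=\sum_i x_ih_i(\xi)$ with $h_i(\xi)\in[0,1]$. We abbreviate it to $h(x)$. On the simplex, every $[0,1]$-valued function that is affine in $x$ has this form.

**Assumption 2.1** *$X=\{x\in\mathbb R^n_+:\sum_ix_i=1\}$, the random vector $\xi$ takes finitely many values, and $f,g_1,w_1,\dots,g_m,w_m$ are prospects.*

**Definition 2.1 (Decision-dependent comparisons)** *Put $\phi_j(x,u):=\mathbb E[u(g_j(x))]-\mathbb E[u(w_j(x))]$ and*

$$\mathcal U(x):=\{u\in\mathscr U:\ \phi_j(x,u)\ge0,\ j=1,\dots,m\}.$$

*The $w_j$ are called benchmarks. They are fixed if none of them depends on $x$.*

We study the problem

$$\vartheta:=\max_{x\in X}v(x),\qquad v(x):=\min_{u\in\mathcal U(x)}\mathbb E[u(f(x))]. \tag{2.1}$$

This is the model (PRO-x) of Guo and Xu (2021) with $\psi_j(x,t)=P(g_j(x)\le t)-P(w_j(x)\le t)$ and zero right-hand sides. A portfolio is *$\epsilon$-optimal* if $v(x)\ge\vartheta-\epsilon$.

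**Example 2.1** *An ordinary pairwise comparison of two lotteries is a constraint in which neither prospect depends on $x$. A constant $\bar c\in[0,1]$ is the expected utility of the lottery paying $1$ with probability $\bar c$ and $0$ otherwise. Hence (1.1), with $\mathcal U\subset\mathscr U$ defined by pairwise comparisons, is a case of (2.1) with fixed benchmarks.*

The next assumption is the one used by Guo and Xu. It forces $\alpha\le1$.

**Assumption 2.2 (Uniform Slater condition)** *There is $\alpha>0$ such that for each $x\in X$ some $u\in\mathscr U$ satisfies $\phi_j(x,u)\ge\alpha$ for all $j$.*

For given $x$, only the values of $u$ at finitely many outcomes matter, and linear interpolation preserves membership of $\mathscr U$. Thus $v(x)$ is the value of a linear program of polynomial size.

**Lemma 2.1** *Let Assumptions 2.1 and 2.2 hold. For each $x\in X$ there is $\lambda\ge0$ with $\sum_j\lambda_j\le1/\alpha$ such that, for all $x'\in X$,*

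$$v(x)-v(x')\le\sup_{u\in\mathscr U}\Big\{\mathbb E[u(f(x))-u(f(x'))]+\sum_j\lambda_j\big(\phi_j(x',u)-\phi_j(x,u)\big)\Big\}. \tag{2.2}$$

*In particular, $|v(x)-v(x')|\le(3L/\alpha)\|x-x'\|_1$.*

**Proof.** Linear programming duality gives $\lambda\ge0$ with

$$v(x)\le\mathbb E[u(f(x))]-\sum_j\lambda_j\phi_j(x,u)\quad\text{for all }u\in\mathscr U.$$

Inserting the Slater function gives $0\le1-\alpha\sum_j\lambda_j$. Inserting a worst-case utility for $x'$, which satisfies $\phi_j(x',u)\ge0$, gives (2.2). The last claim follows because each prospect changes by at most $\|x-x'\|_1$. $\square$

## 3 Approximation by portfolios with few assets

With fixed benchmarks, the multipliers in (2.2) penalize only an *increase* of $\mathbb E[u(g_j)]$. Concentrating a portfolio tends to add risk, which lowers this quantity. The two lemmas below exploit this asymmetry.

### 3.1 Matching conditional means

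**Lemma 3.1** *Let $Z$ be a random variable with finitely many values in $[0,1]$, and let $r\ge1$ be an integer. There is a partition of $[0,1]$ into at most $4r-1$ cells with the following property. If $Z'$ takes values in $[0,1]$ and $\mathbb E[(Z'-Z)\mathbb 1_{\{Z\in C\}}]=0$ for every cell $C$, then*

$$\mathbb E[u(Z')]\le\mathbb E[u(Z)]+L/r^2\quad\text{for all }u\in\mathscr U.$$

The variable $Z'$ need not be close to $Z$.

**Proof.** Cut $[0,1]$ at $0,1/r,\dots,1$ and at the quantiles of $Z$ of orders $1/r,\dots,(r-1)/r$. The cells are these at most $2r$ points and the open intervals between them. Each interval has length at most $1/r$ and probability at most $1/r$.

For a cell $C$ of positive probability, let $z_C=\mathbb E[Z\mid Z\in C]$. Jensen's inequality gives $\mathbb E[u(Z')\mid Z\in C]\le u(z_C)$. If $C$ is a point, then $u(z_C)=\mathbb E[u(Z)\mid Z\in C]$.

If $C=(s,t)$, then $u$ lies above its chord on $C$ and exceeds it by at most $(t-s)(u'(s+)-u'(t-))$. Hence

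$$P(Z\in C)\big(u(z_C)-\mathbb E[u(Z)\mid Z\in C]\big)\le r^{-2}\big(u'(s+)-u'(t-)\big).$$

The drops in slope over disjoint intervals sum to at most $L$. $\square$

### 3.2 Reduction of the support

**Lemma 3.2** *Let $x\in X$, let $h_1,\dots,h_n$ lie in the unit ball of a Hilbert space, and let $p$ linear functionals on $\mathbb R^n$ be given. For each integer $k\ge8(p+1)$ there is $x'\in X$ with at most $k$ positive entries such that each functional has the same value at $x'$ as at $x$, and*

$$\Big\|\sum_i(x_i'-x_i)h_i\Big\|\le62/\sqrt k.$$

**Proof.** Suppose that $x$ has $s>k$ positive entries. The set $I=\{i:0<x_i\le2/s\}$ has at least $s/2$ elements. Define $H\chi=\sum_{i\in I}\chi_ix_ih_i$ for $\chi\in\mathbb R^I$. The squared singular values of $H$ sum to at most $\sum_{i\in I}x_i^2\le2/s$. So at most $s/8$ singular values exceed $4/s$.

Let $V\subset\mathbb R^I$ consist of the $\chi$ that are orthogonal to the corresponding singular vectors and for which $(\chi_ix_i)_{i\in I}$ is annihilated by the $p$ functionals and by the coordinate sum. Then

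$$\dim V\ge s/2-s/8-(p+1)\ge s/4.$$

A vertex $\chi$ of $V\cap[-1,1]^I$ has at least $\dim V$ coordinates equal to $\pm1$. After replacing $\chi$ by $-\chi$ if necessary, at least $s/8$ of them equal $-1$.

Replace $x_i$ by $x_i(1+\chi_i)$ for $i\in I$. The new point lies in $X$, has the same values of the functionals, and has at most $7s/8$ positive entries. Moreover, $\|H\chi\|\le(4/s)\|\chi\|_2\le4/\sqrt s$.

Repeat until at most $k$ entries remain. Summing from the last step backwards, the total error is at most $4k^{-1/2}\sum_{i\ge0}(7/8)^{i/2}<62/\sqrt k$. $\square$

### 3.3 Error bound on the optimal value

**Theorem 3.1 (Error of portfolios with $k$ assets)** *Let Assumptions 2.1 and 2.2 hold and let $k\ge32$ be an integer. Let $\vartheta^{(k)}$ be the maximum of $v$ over portfolios with at most $k$ assets.*

*(i) If the benchmarks are fixed, then*

$$\vartheta-\vartheta^{(k)}\le\frac{62L}{\sqrt k}+\frac{4096L}{\alpha k^2}.$$

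*(ii) For arbitrary benchmarks, $\vartheta-\vartheta^{(k)}\le3L/(2\alpha\sqrt k)$.*

Neither bound depends on $n$, $m$ or the number of scenarios. Part (ii) is Maurey's argument and is included for comparison.

**Proof.** Let $x$ be optimal and take $\lambda$ from Lemma 2.1.

Part (i). Put $\Lambda=\sum_j\lambda_j$. Let $J$ be a random index, independent of $\xi$, with $P(J=j)=\lambda_j/\Lambda$; if $\Lambda=0$, let $J=1$. Since the benchmarks are fixed, the sum in (2.2) equals

$$\Lambda\,\mathbb E[u(g_J(x'))-u(g_J(x))]. \tag{3.1}$$

Apply Lemma 3.1 to $Z=g_J(x)$ with $r=\lfloor k/32\rfloor\ge k/64$. Each cell $C$ defines a linear functional $x'\mapsto\mathbb E[g_J(x')\mathbb 1_{\{Z\in C\}}]$. There are $p\le4r-1$ of them, so $8(p+1)\le k$.

Apply Lemma 3.2 with these functionals and with $h_i=f_i\in L^2(P)$. For the resulting $x'$ and every $u\in\mathscr U$, the expression (3.1) is at most $L/(\alpha r^2)$. The first term in (2.2) is at most $L\|f(x)-f(x')\|_{L^2}\le62L/\sqrt k$.

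Part (ii). Let $x'$ be the empirical distribution of $k$ independent draws from $x$. For every prospect $h$, the mean of $|h(x')-h(x)|$ over the draws and $\xi$ is at most $1/(2\sqrt k)$. By the Lipschitz property, the right-hand side of (2.2) has mean at most $L(1+2/\alpha)/(2\sqrt k)$. $\square$

From now on we write

$$\kappa:=\begin{cases}\epsilon^{-2}+(\alpha\epsilon)^{-1/2}&\text{for the class of instances with fixed benchmarks},\\ (\alpha\epsilon)^{-2}&\text{for the class with arbitrary benchmarks}.\end{cases} \tag{3.2}$$

**Corollary 3.1** *Let Assumptions 2.1 and 2.2 hold and let $\epsilon\le1/2$. In either class, some $\epsilon$-optimal portfolio holds $O(\kappa)$ assets. If $n\ge\kappa$, one can be found by evaluating $v$ at $n^{O(\kappa)}$ points that depend only on $n,\alpha,\epsilon$ and $L$.*

**Proof.** By Theorem 3.1, some portfolio with $k=O(\kappa)$ assets is $\epsilon/2$-optimal. Put $Q=\lceil6Lk/(\alpha\epsilon)\rceil=O(\kappa^3)$. Round its positive weights up or down to multiples of $1/Q$, keeping their sum. This moves it by at most $k/Q$ in $\|\cdot\|_1$ and costs at most $\epsilon/2$, by Lemma 2.1. There are at most $(n(Q+1))^k$ such rounded portfolios, and we take the best. $\square$

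## 4 Instances with an explicit value

### 4.1 The value formula

For a random variable $Z$ in $[0,1]$, put $\Gamma_Z(t):=\mathbb E[\min(Z,t)-tZ]$. This function is concave in $t$. For the constant $1/2$ it equals $G(t):=\min(t,1-t)/2$.

Each $u\in\mathscr U$ is determined by the measure $\gamma=-u''\ge0$ on $(0,1)$, through

$$\mathbb E[u(Z)]=\mathbb E[Z]+\int\Gamma_Z\,d\gamma. \tag{4.1}$$

Conversely, every $\gamma\ge0$ of mass at most $1$ gives a function with slopes in $[0,2]$, and hence a member of $\mathscr U$.

We write $z\pm h$ for the lottery with equally likely outcomes $z-h$ and $z+h$, and $Y\oplus Z$ for the equal mixture of two lotteries. Direct computation gives

$$\Gamma_z(t)-\Gamma_{z\pm h}(t)=\tfrac12\big(|h|-|t-z|\big)_+. \tag{4.2}$$

If $Y$ and $Z$ have equal means, then

$$\Gamma_Y(t)-\Gamma_Z(t)=\mathbb E(t-Z)_+-\mathbb E(t-Y)_+=\tfrac12\big(\mathbb E|Z-t|-\mathbb E|Y-t|\big). \tag{4.3}$$

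This difference vanishes outside the interior of any closed interval containing the values of both variables.

**Definition 4.1** *A triple of prospects $(F,Y,Z)$ is admissible if all three take values in $[1/4,3/4]$, and $\mathbb E[F(x)]=1/2$ and $\mathbb E[Y(x)]=\mathbb E[Z(x)]$ for all $x$. For $\alpha\le1/32$ put $\eta=32\alpha$. The instance of the triple has $m=1$ and $f=F$, and*

- *$g_1$ equals $Y$ with probability $1/2$, equals $1/2$ with probability $\eta/2$, and equals $0$ otherwise;*
- *$w_1$ equals $Z$ with probability $1/2$, equals $1$ with probability $9\eta/32$, and equals $0$ otherwise.*

Its benchmark is fixed whenever $Z$ does not depend on $x$.

**Lemma 4.1 (Value formula)** *This instance satisfies Assumption 2.2 with constant $\alpha$, and*

$$v(x)=\frac12+\frac1{16R(x)},\qquad R(x):=\max_{0<t<1}q_x(t)\ge1,\qquad q_x:=\frac{G+(\Gamma_{Y(x)}-\Gamma_{Z(x)})/\eta}{\Gamma_{F(x)}}.$$

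*Thus $v(x)\le9/16$, with equality if $R(x)=1$, and for $\rho>0$,*

$$R(x)\ge1+\rho\quad\Longrightarrow\quad v(x)\le\tfrac9{16}-\tfrac1{32}\min(\rho,1). \tag{4.4}$$

**Proof.** By (4.1), the objective is $1/2+\int\Gamma_{F(x)}\,d\gamma$, and

$$2\phi_1(x,u)=\mathbb E[u(Y)]-\mathbb E[u(Z)]+\eta\big(u(\tfrac12)-\tfrac9{16}\big)=\eta\Big(\int q_x\Gamma_{F(x)}\,d\gamma-\tfrac1{16}\Big). \tag{4.5}$$

Outside $(1/4,3/4)$ we have $\Gamma_{F(x)}=G$ and $q_x=1$. The unit mass at $1/4$ therefore gives $\phi_1=\eta/32=\alpha$.

By (4.5), every feasible $\gamma$ satisfies $\int\Gamma_{F(x)}\,d\gamma\ge1/(16R(x))$. For equality, take a maximizer $t\in[1/4,3/4]$ of $q_x$ and put mass $1/(16R(x)\Gamma_{F(x)}(t))$ there. Concavity gives $\Gamma_{F(x)}(t)\ge1/8$, so this mass is at most $1/2$ and defines a member of $\mathscr U$. $\square$

### 4.2 Sharpness of the piecewise linear approximation

Fix a grid of $N$ points that includes $0$ and $1$, and let $\beta_N$ be its mesh. Let $\vartheta_N$ be the value of (2.1) when $u$ must be linear between grid points. A minimum over the empty set is $+\infty$.

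If $L\beta_N\le\alpha$, then $0\le\vartheta_N-\vartheta\le L\beta_N/\alpha$. Indeed, mix a worst-case utility with the Slater function, giving the latter weight $L\beta_N/\alpha$, and interpolate. Interpolation never raises a concave function and lowers it by at most $L\beta_N$, so the result is feasible.

This is the order of the estimate in Guo and Xu (2021, Section 6.1), if the endpoint increment of $\psi_j$ there is read as its total variation. Their integration by parts requires that reading when $\psi_j$ is not monotone.

For concave utilities and finite lotteries that do not depend on $x$, a suitable grid gives no error at all (their Proposition 3.2). With decision dependence, every grid fails on one and the same instance.

**Proposition 4.1** *For each $\alpha\le1/512$ there is an instance satisfying Assumptions 2.1 and 2.2, with two assets and one fixed benchmark, such that every grid of $N$ points has*

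$$\vartheta_N-\vartheta\ge\frac1{64}\min\Big\{1,\frac1{8192\,\alpha N}\Big\}.$$

**Proof.** Put $s=x_1/64$, $t_s=1/2+s$ and $h=1/8-4\eta G(t_s)$. Then $h$ is affine in $x$ and lies in $[1/16,1/8]$. Use the admissible triple

$$F=\tfrac12,\qquad Y=t_s\oplus\big((\tfrac12-s)\pm h\big),\qquad Z=\tfrac12\pm\tfrac1{16}.$$

If $|t-1/2|\ge1/16$, then (4.3) and Jensen's inequality give $\Gamma_Y(t)\le\Gamma_Z(t)$. Otherwise $\mathbb E|Z-t|=1/16$ and $\mathbb E|Y-t|\ge(|t-t_s|+h)/2$, so

$$\Gamma_Y(t)-\Gamma_Z(t)\le\eta G(t_s)-|t-t_s|/4.$$

Equality holds at $t=t_s$, because $2s\le h$. Hence $R(x)\ge2$ for every $x$, and $\vartheta\le1/2+1/32$.

Given the grid, choose $x$ so that $t_s$ is at distance at least $d=1/(128N)$ from every grid point. We have $G(t_s)\le G(t)+|t-t_s|/2$, $G\le1/4$ and $\eta\le1/4$. It follows that $q_x(t)\le2-\rho$ at all interior grid points, where $\rho=\min\{1,d/(2\eta)\}$.

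The measure $\gamma$ of a piecewise linear utility is carried by these points. By (4.5),

$$\vartheta_N\ge\frac12+\frac1{16(2-\rho)}\ge\frac12+\frac1{32}+\frac\rho{64}.\qquad\square$$

## 5 Lower bounds for the outer maximization

### 5.1 Two tests of diversification

Divide the assets into $k$ blocks, and let $\mu_\ell(x)$ be the total weight of block $\ell$. The imbalance of $x$ is

$$e(x):=\sum_\ell\big(\tfrac1k-\mu_\ell(x)\big)_+=\sum_\ell\big(\mu_\ell(x)-\tfrac1k\big)_+.$$

Fix $\zeta\in(0,1]$, and put $h=\zeta/32$ and $t_\ell=1/2+\ell/(8k)$. With $\ell$ uniformly random and $\sigma_1,\dots,\sigma_k$ independent uniform signs, define

$$A(x)=t_\ell\pm h\mu_\ell(x),\qquad A^*=t_\ell\pm\frac hk,\qquad B(x)=\frac12+\frac1{32}\sum_{l=1}^k\sigma_l\Big(\mu_l(x)-\frac1k\Big).$$

All three take values in $[7/16,3/4]$. If $e(x)=0$, then $A(x)=A^*$ and $B(x)=1/2$.

**Lemma 5.1** *If $e(x)\ge\zeta$, then*

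*(i) $\Gamma_{A(x)}(t_\ell)-\Gamma_{A^*}(t_\ell)\ge\zeta^2/(128k^2)$ for some $\ell$;*

*(ii) $G(1/2)-\Gamma_{B(x)}(1/2)=\frac12\mathbb E|B(x)-1/2|\ge\zeta/(56\sqrt k)$.*

Part (i) is the counterpart of Lemma 3.1. At resolution $k^{-2}$, one comparison with a fixed benchmark can monitor $k$ blocks at once.

**Proof.** Part (i). By (4.2) and $h\le1/8$,

$$\Gamma_{A(x)}(t_\ell)-\Gamma_{A^*}(t_\ell)=\frac1{2k}\Big[\frac hk-\sum_{l}\Big(h\mu_l-\frac{|\ell-l|}{8k}\Big)_+\Big].$$

Call $\ell$ *covered* if some term with $l\ne\ell$ is positive. Block $l$ covers at most $16kh\mu_l$ indices, so at most $16kh=\zeta k/2$ indices are covered. They contribute at most $\zeta/2$ to $\sum_\ell(1/k-\mu_\ell)_+$. Hence some uncovered $\ell$ has $1/k-\mu_\ell\ge\zeta/(2k)$. For this $\ell$ the displayed quantity is at least $h\zeta/(4k^2)$.

Part (ii). The equality follows from (4.3). Khintchine's inequality gives $\mathbb E|\sum_l\sigma_la_l|\ge\|a\|_2/\sqrt3$. For $a_l=\mu_l-1/k$ we have $\|a\|_2\ge\|a\|_1/\sqrt k\ge2\zeta/\sqrt k$. Finally, $32\sqrt3<56$. $\square$

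### 5.2 Black-box solvers

A *black-box solver* chooses portfolios adaptively, possibly at random, and learns about the instance only through the exact values of $v$ at these points. Derivative-free solvers, such as the one used by Guo and Xu, are of this kind. We even allow each query to reveal any information determined by $v$ on arbitrarily small neighbourhoods of the point, such as derivatives.

**Theorem 5.1 (Optimality of both exponents)** *There are absolute constants $c,\epsilon_0>0$ with the following property. Take either class in (3.2), and let $\alpha\le1/32$, $\epsilon\le\epsilon_0$ and $n\ge\kappa^2$. The class contains a finite family of instances with $n$ assets and $m=1$, satisfying Assumptions 2.1 and 2.2, such that:*

*(i) every $\epsilon$-optimal portfolio of each instance holds at least $c\kappa$ assets;*

*(ii) if a black-box solver makes at most $T$ queries and returns an $\epsilon$-optimal portfolio with probability at least $1/2$ on each instance, then $T\ge n^{c\kappa}$.*

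**Proof.** *Step 1: the instances.* Divide the assets into $k$ blocks of size at least $d=\lfloor n/k\rfloor$, with $k$ chosen in Step 2. Let $y$ select one asset from each block, and let $o_y(x)$ be the total weight of the selected assets. Put $\bar t=5/16$ and $\delta=80\eta\epsilon$, and define

$$C_y(x)=\bar t\oplus\big((\bar t+3\delta)\pm4\delta o_y(x)\big),\qquad C^*=(\bar t\pm\delta)\oplus(\bar t+3\delta).$$

These lotteries have equal means. For $\epsilon\le1/4480$, their values lie in $[1/4,7/16]$.

Take $\zeta=1/4$ and consider the following three admissible triples. Types I and II have fixed benchmarks.

| Type | $F$ | $Y$ | $Z$ | $\rho_k$ |
|---|---|---|---|---|
| I | $1/2$ | $C_y\oplus A$ | $C^*\oplus A^*$ | $1/(1024\eta k^2)$ |
| II | $B$ | $C_y\oplus\frac12$ | $C^*\oplus\frac12$ | $1/(56\sqrt k)$ |
| III | $1/2$ | $C_y\oplus\frac12$ | $C^*\oplus B$ | $1/(112\eta\sqrt k)$ |

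*Step 2: the choice of $k$.* For $t\ge7/16$ the ratio $q_x(t)$ does not depend on $y$. Let $R^+(x)$ be its maximum over this range. If $e(x)=0$, then $R^+(x)=1$. If $e(x)\ge1/4$, then Lemma 5.1 and $G\le1/4$ give $R^+(x)\ge1+\rho_k$.

Let $k$ be the largest integer with $\rho_k\ge64\epsilon$. For the three types, $k$ is the integer part of a small constant times $(\alpha\epsilon)^{-1/2}$, $\epsilon^{-2}$ and $(\alpha\epsilon)^{-2}$, respectively. For fixed benchmarks use whichever of types I and II gives the larger $k$. Otherwise use type III. If $\epsilon_0$ is small, then $c_0\kappa\le k\le\kappa$ for an absolute constant $c_0>0$.

*Step 3: the optimum is hidden.* For $t\le7/16$, formula (4.2) gives, in all three types,

$$q_x(t)=1+\frac{(\delta-|t-\bar t|)_+-\big(4\delta o_y(x)-|t-\bar t-3\delta|\big)_+}{4\eta t}.$$

This is at most $1+\delta/(4\eta\bar t)=1+64\epsilon$, with equality at $t=\bar t$ when $o_y(x)\le1/2$. When $o_y(x)=1$ it is at most $1$, by the triangle inequality.

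The portfolio with weight $1/k$ on each selected asset therefore has $R=1$, so $\vartheta=9/16$. Outside the closed set

$$S_y=\{x\in X:\ e(x)\le\tfrac14,\ o_y(x)\ge\tfrac12\},$$

we have $R(x)=\max\{1+64\epsilon,R^+(x)\}$. Let $\bar v$ be the function on $X$ obtained by inserting this maximum in the value formula. It does not depend on $y$, and by (4.4) it is at most $9/16-2\epsilon$.

All $\epsilon$-optimal portfolios thus lie in $S_y$. A point of $S_y$ leaves at most $k/4$ blocks empty, which proves (i).

*Step 4: counting queries.* Choose $y$ uniformly at random, and fix $x$ with $e(x)\le1/4$. Let $\pi_\ell$ be the share of the selected asset in the weight of block $\ell$, with $\pi_\ell=0$ if that weight is zero. The $\pi_\ell$ are independent, lie in $[0,1]$, and have means at most $1/d$.

Since $o_y(x)\le k^{-1}\sum_\ell\pi_\ell+e(x)$, membership of $S_y$ requires $\sum_\ell\pi_\ell\ge k/4$. Convexity gives $\mathbb E[d^{\pi_\ell}]\le1+(d-1)/d\le2$. By Markov's inequality,

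$$P(x\in S_y)\le2^kd^{-k/4}=(16/d)^{k/4}.$$

If $e(x)>1/4$, this probability is zero.

Fix the random choices of the solver and run it on $\bar v$. If none of its queries lies in $S_y$, it behaves identically on instance $y$. If its output also lies outside $S_y$, it fails. Its average success probability is therefore at most $(T+1)(16/d)^{k/4}$.

Finally, $d\ge\sqrt n/2$, and $n$ is large when $\epsilon_0$ is small. Hence $T+1\ge n^{k/16}/2$, which proves (ii). $\square$

**Remark 5.1** *Concavity is needed for the square root.* Suppose that it is dropped from the definition of $\mathscr U$. Theorem 3.1(ii) and its proof remain valid.

Consider the triple $(1/2,B,1/2)$ with $n=k$, whose benchmark is fixed. By the first equality in (4.5), the uniform portfolio has value at least $9/16$. A portfolio with at most $3k/4$ assets has $e(x)\ge1/4$. For such a portfolio, take

$$u(z)=\theta+(z-\tfrac12)+\tfrac12|z-\tfrac12|\ \text{ on }[\tfrac7{16},\tfrac9{16}],\qquad \theta=\tfrac9{16}-\min\Big\{\tfrac1{16},\frac1{224\eta\sqrt k}\Big\},$$

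and extend $u$ linearly to $u(0)=0$ and $u(1)=1$. Its slopes lie in $[0,2]$, and it is feasible by Lemma 5.1(ii). Thus $v(x)\le\theta$. For small $\epsilon$, an $\epsilon$-optimal portfolio may therefore need order $(\alpha\epsilon)^{-2}$ assets.

### 5.3 Arbitrary algorithms

An algorithm that reads the data of the preceding instances can see $y$. To exclude such algorithms we need a complexity assumption.

Let Gap-3SAT$(\tau,\Delta)$ be the following problem. The input is a formula with $M$ clauses of three literals each, repetitions allowed, in which each variable has at most $\Delta$ occurrences. The task is to distinguish satisfiable formulas from those in which every assignment falsifies at least $\tau M$ clauses. For some constants $\tau>0$ and $\Delta$, this is NP-hard (Papadimitriou and Yannakakis (1991); Arora et al. (1998)).

The *gap exponential time hypothesis* (Gap-ETH) of Dinur (2016) and Manurangsi and Raghavendra (2017) asserts that, for some $\tau,\Delta$ and $\delta_0>0$, the problem cannot be solved in time $O(2^{\delta_0M})$. The bound on occurrences is no restriction, by the linear-size reduction of Papadimitriou and Yannakakis.

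**Theorem 5.2 (Hardness with one decision-dependent constraint)** *Consider rational instances satisfying Assumptions 2.1 and 2.2, with constant $f$, $m=1$ and a fixed benchmark.*

*(i) Assume Gap-ETH. There is $c>0$ such that, for all fixed rational $\alpha\le1/64$ and $\epsilon\le1/100$ with $\alpha\epsilon\le c$, no algorithm computes $\vartheta$ within $\epsilon$ in time $O(\mathcal S^{\,c/\sqrt{\alpha\epsilon}})$, where $\mathcal S$ is the input length.*

*(ii) Computing $\vartheta$ within $1/100$ is NP-hard, even when $\alpha=\Omega(n^{-2})$.*

*Both assertions also hold for model (1.1), with $\mathcal U\subset\mathscr U$ defined by one pairwise comparison.*

The exponent in (i) matches Corollary 3.1 whenever $\alpha\le\epsilon^3$. In particular, at any fixed accuracy $\epsilon\le1/100$, the optimal exponent under Gap-ETH is $\Theta(\alpha^{-1/2})$ as $\alpha\to0$.

**Proof.** *Step 1: the instance.* We may take $\tau$ rational. Let $k\le M$ be even. Divide the clauses into $k/2$ groups of size at most $3M/k$, and the variables into $k/2$ groups of size at most $7M/k$.

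Each group becomes a block. An asset of a variable group is an assignment to its variables. An asset of a clause group chooses a satisfying assignment for each of its clauses separately. An empty group has one asset. Thus $k\le n\le k2^{9M/k}$.

Each of the $3M$ occurrences $\omega$ of a variable in a clause involves two blocks. Each block is involved in at most a fraction $3\Delta/k$ of the occurrences. For an asset $i$ in one of the two blocks of $\omega$, let $s_i(\omega)=\pm1$ encode the truth value it gives to that variable at $\omega$. Put $s_i(\omega)=0$ for the other assets, and let $D_\omega(x)=\sum_ix_is_i(\omega)$.

With $\omega$ uniformly random, define

$$C(x)=\tfrac38\pm\tfrac1{16}D_\omega(x),\qquad C^*=\tfrac38\pm\tfrac1{8k}.$$

Both take values in $[5/16,7/16]$. Take $\zeta=\tau/(18\Delta)$ and use the admissible triple

$$F=\tfrac12,\qquad Y=C\oplus A,\qquad Z=C^*\oplus A^*.$$

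*Step 2: satisfiable formulas.* Give weight $1/k$ to the asset in each block induced by a satisfying assignment. Then $e(x)=0$ and $|D_\omega(x)|=2/k$ for all $\omega$. Hence $Y(x)$ and $Z$ have the same law, and $\vartheta=9/16$.

*Step 3: formulas with gap $\tau$.* We claim that, with $c_1=\zeta^2/256$,

$$\max_t\big(\Gamma_{Y(x)}(t)-\Gamma_Z(t)\big)\ge c_1/k^2\quad\text{for every }x\in X. \tag{5.1}$$

If $e(x)\ge\zeta$, this follows from Lemma 5.1(i), since $\Gamma_{C(x)}=\Gamma_{C^*}$ at the points $t_\ell$.

Suppose that $e(x)<\zeta$. Any choice of one asset per block disagrees on at least a fraction $\tau/3$ of the occurrences. Indeed, each clause falsified by the variable assets produces a disagreement. The equally weighted portfolio of such a choice therefore satisfies

$$\mathbb E|D_\omega|\le\frac2k\Big(1-\frac\tau3\Big).$$

Every portfolio $\bar x$ with $e(\bar x)=0$ is a convex combination of these portfolios, so it satisfies the same bound.

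Obtain $\bar x$ from $x$ by rescaling each block to weight $1/k$, filling blocks of weight zero arbitrarily. Then

$$\mathbb E|D_\omega(x)-D_\omega(\bar x)|\le\frac{3\Delta}k\sum_\ell\Big|\mu_\ell(x)-\frac1k\Big|\le\frac{6\Delta\zeta}k=\frac\tau{3k}.$$

By (4.2),

$$\Gamma_{C(x)}(\tfrac38)-\Gamma_{C^*}(\tfrac38)=\frac1{32}\Big(\frac2k-\mathbb E|D_\omega(x)|\Big)\ge\frac\tau{96k}.$$

Since $\Gamma_{A(x)}=\Gamma_{A^*}$ at $3/8$, this proves (5.1).

*Step 4: running times.* By (5.1) and (4.4), the optimal values in Steps 2 and 3 are separated by at least

$$\min\Big\{\frac1{32},\ \frac{c_1}{512\,\alpha k^2}\Big\}. \tag{5.2}$$

For (i), let $k$ be the largest even integer with $c_1/(512\alpha k^2)\ge3\epsilon$. When $\alpha\epsilon$ is small, $k\ge c_2/\sqrt{\alpha\epsilon}$ for a constant $c_2>0$ depending only on $\tau$ and $\Delta$. Accuracy $\epsilon$ then distinguishes the two cases.

The instance can be written down in time $2^{9M/k}M^{O(1)}$. The supposed algorithm would solve it in time $2^{9cM/c_2}$ times a polynomial in $M$. For small $c$, both $9/k$ and $9c/c_2$ are less than $\delta_0$, contradicting Gap-ETH.

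For (ii), take the even $k\in\{M-1,M\}$ and $\alpha=c_1/(16k^2)$. The reduction is polynomial, $n=\Theta(M)$, and (5.2) equals $1/32$.

The conversion to model (1.1) is in Appendix A. $\square$

## 6 Conclusion

For concave utilities and portfolios in the simplex, the uniform Slater constant controls both stages of the scheme of Guo and Xu. A fixed grid needs order $1/(\alpha\epsilon)$ breakpoints in the worst case. A black-box solver for the outer problem needs $n^{\Theta(\kappa)}$ evaluations when $n$ is large. At fixed accuracy, $\kappa$ has order $\alpha^{-1/2}$ for fixed benchmarks and $\alpha^{-2}$ for moving ones. The difference arises because added risk is harmless on one side of an expected utility comparison and costly on the other.

Our upper bounds use the simplex in an essential way and do not cover general feasible sets. For unrestricted algorithms we have proved only the term $(\alpha\epsilon)^{-1/2}$ to be necessary. It remains open whether further shape information, such as prudence, lowers the power of $1/\alpha$ again.

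## Appendix A: Proof of Theorem 5.2 for model (1.1)

Take $Y$ and $Z$ from the proof of Theorem 5.2, and put $Y'=Y+1/4$ and $Z'=Z+1/4$. Their values lie in $[1/2,1]$. Since $\mathbb E[Z]\le1/2$, their common mean is $1-\nu$ with $\nu\in[1/4,1/2]$. In this appendix $\eta=64\alpha\le1$.

Let $f=1/4$ and

$$\mathcal U=\{u\in\mathscr U:\ \mathbb E[u(Z')]\le1-\nu/2\}.$$

By Example 2.1, this set is defined by one pairwise comparison. Let $g$ equal $Y'$ with probability $1/2$, equal $1/4$ with probability $\eta/2$, and equal $0$ otherwise. Choose $\bar c$ so that the constraint in (1.1) reads

$$\tfrac12\big(\mathbb E[u(Y'(x))]+\eta\,u(\tfrac14)\big)\ge\tfrac12\big(1-\tfrac\nu2+\tfrac{7\eta}{16}\big). \tag{A.1}$$

*Slater condition.* Take the utility with slopes $2$, $1-\eta/8$ and $1/2+\eta/16$ on $[0,1/4]$, $[1/4,1/2]$ and $[1/2,1]$. It belongs to $\mathscr U$. For every $x$, it satisfies the condition defining $\mathcal U$ with margin $\eta\nu/16$, and (A.1) with margin $\eta(1-\nu)/32$. Both margins are at least $\alpha$.

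*Satisfiable formulas.* For some $x$, the lotteries $Y'(x)$ and $Z'$ have the same law. The two constraints then force $u(1/4)\ge7/16$. Hence $\vartheta\ge7/16$.

*Formulas with gap $\tau$.* Fix $x$. By (5.1) and (4.3), some $t\in[1/2,1]$ has

$$D:=\mathbb E(t-Z')_+-\mathbb E(t-Y'(x))_+\ge c_1/k^2.$$

Put

$$\sigma=\frac12-\frac{\mathbb E(t-Z')_+}{8\nu},\qquad\theta=\frac7{16}-\min\Big\{\frac1{16},\frac D{8\eta}\Big\}.$$

Define $u(z)=1-\sigma(1-z)-(t-z)_+/8$ on $[1/2,1]$. On $[0,1/2]$, interpolate linearly between $u(0)=0$, $u(1/4)=\theta$ and $u(1/2)$.

On $[1/2,1]$ we have $(t-z)_+\le(2t-1)(1-z)$, so $\mathbb E(t-Z')_+\le(2t-1)\nu$. It follows that $\sigma\in[3/8,1/2]$ and $u(1/2)\in[11/16,3/4]$. The first two slopes of $u$ lie in $[3/2,7/4]$ and $[1,3/2]$, and the remaining ones are $\sigma+1/8$ and $\sigma$. Thus $u\in\mathscr U$.

By construction, $\mathbb E[u(Z')]=1-\nu/2$ and $\mathbb E[u(Y'(x))]=1-\nu/2+D/8$. Both constraints hold, so $v(x)\le\theta$. Therefore

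$$\vartheta\le\frac7{16}-\min\Big\{\frac1{16},\ \frac{c_1}{512\,\alpha k^2}\Big\}.$$

The separation is at least (5.2), and Step 4 applies unchanged. $\square$
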